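\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\real}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\SAT}{\#\mathrm{SAT}}
\newcommand{\Bin}{B_{\rm in}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title[The limits of quadrature by model counting]{Exact integration of narrow
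ReLU networks and the limits of quadrature via
\texorpdfstring{$\SAT$}{\#SAT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the width at which quadrature of ReLU networks starts to require
model counting ($\SAT$). Let the parameters come from a fixed finite set of
rationals containing $0,\frac12,\pm1,\pm2$. If the hidden layers have width two,
we compute the exact integral over the unit cube in time polynomial in depth and
dimension, although there may be exponentially many affine pieces. In contrast,
exact evaluation of the midpoint sums, which Feischl, Gr\"a\ss le, and
Zehetgruber reduce to $\SAT$, is $\#\mathrm P$-hard at width two, in one
dimension and on arbitrarily fine grids. Counters whose runs are decomposable
(DNNF) circuits can need time exponential in the depth on their formulas,
unconditionally. From width three on, computing the integral to a given number of
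bits is polynomial-time equivalent to $\SAT$.
\end{abstract}
\maketitle

\section{Introduction}

A quadrature sum is meant to be a cheap substitute for an integral. If the
integrand is a neural network with known weights, the sum and the integral are
two computational problems with the same input, and it is not obvious which is
easier. A ReLU network of width two can have exponentially many affine pieces in
terms of its depth~\cite{Telgarsky}. It is then too expensive to visit all
pieces, or all points of a grid that resolves them.

Feischl, Gr\"a\ss le, and Zehetgruber~\cite{FGZ} avoid the enumeration of the
grid. They recover the tensor midpoint sum exactly from the number of satisfying
assignments of a $3$-CNF formula of polynomial size. With a subexponential
counting algorithm, this gives superalgebraic convergence for every fixed
network. The integral of a fixed rational network is a fixed rational number, so
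any limit to improving this result must concern the dependence on the network. We
therefore ask for which networks model counting is necessary, and what it costs
where it is not.

Conditional lower bounds for the quadrature of networks, also in fixed dimension,
were proved by the same authors in~\cite{FGZhard}. Myrisiotis~\cite{Myrisiotis}
classifies the exact comparison of integrated squared losses with a threshold and
gives one-dimensional examples in which the loss has exponentially many digits.
The closest results on small width are due to Bournez et al.~\cite{BCCW}. They
show that counting the zeros of a network on a discrete set of inputs is
$\#\mathrm P$-complete at width three, and that verification on $[0,1]$ is
NP-complete at width four and easy at width one. They leave open the case of
width two, both for discrete and for real inputs, as well as the transfer of
their counting result to real inputs.

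Here, we find the thresholds for integrals and for midpoint sums, and they turn
out to be different. At width two, the exact integral is computable in polynomial
time, provided that either the dimension or the finite set of rational parameter
values is fixed. Roughly, a ReLU layer of width two leaves one quadrant unchanged
and projects the rest of the plane onto two lines. If we push the Lebesgue measure
forward through the network, exponentially many pieces land on the same few
lines, where their densities can be added. This extends a classical observation
on piecewise linear interval maps, whose transported densities jump only along
the orbits of the breakpoints~\cite{Parry,Gora}.

The counting measure of a grid admits no such shortcut. For every $3$-CNF formula
we construct a network of width two whose exact midpoint sum reveals the model
count on \emph{every} grid for which the error bound of~\cite{FGZ} is at most one.
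At width two, the reduction of~\cite{FGZ} thus turns a polynomial-time problem
into a $\#\mathrm P$-hard one. For counters based on search with component
caching, we prove an exponential loss without any complexity assumption. At width
three, on the other hand, integrals can simulate midpoint sums, and high-precision
quadrature is as hard as model counting. All lower bounds hold in dimension one
with six parameter values. None of them uses the exponential time hypothesis,
which is incompatible with the counting bound assumed in~\cite{FGZ}.
Section~\ref{sec:exact} contains the integration algorithm,
Section~\ref{sec:reductions} the reductions from model counting, and
Section~\ref{sec:counters} the unconditional lower bound.

\section{Exact integration without model counting}\label{sec:exact}

We show that layers of width two contribute only polynomially to the cost of
exact integration, even if they alternate with wider layers.

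With $\sigma(t):=\max\{t,0\}$, a network $\Phi$ of depth $L$ and input dimension
$d$ has the realization
\[
 \real_\Phi(x)=\bW_L\sigma(\bW_{L-1}\cdots\sigma(\bW_1x+\bb_1)\cdots
 +\bb_{L-1})+\bb_L\in\R .
\]
All parameters are rational, and $\Bin$ is the binary encoding length of $\Phi$
with all matrices written out. The \emph{width} is the maximum of the hidden
widths $w_1,\ldots,w_{L-1}$ and does not include $d$. By adding zero neurons, we
assume $w_\ell\geq2$. For $m\in\N$, put
\[
 I(\Phi):=\int_{[0,1]^d}\real_\Phi(x)\,dx,\qquad
 Q_m(\Phi):=2^{-md}\sum_{\bj\in\{0,\ldots,2^m-1\}^d}\real_\Phi(x_{\bj}),
 \qquad x_{\bj}:=2^{-m}(\bj+\boldsymbol{1/2}).
\]
We write $\langle t\rangle:=\dist(t,\Z)$ and use three facts from~\cite{FGZ}.
By~\cite[Lemma~2.1]{FGZ},
\begin{align}\label{eq:error}
 |I(\Phi)-Q_m(\Phi)|\leq 4^{-m-1}K_\Phi,\qquad
 K_\Phi:=\prod_{\ell=1}^L\|\bW_\ell\|_\infty .
\end{align}
If $d=1$ and the slope of $\real_\Phi$ jumps by $\Delta_\nu$ at the points
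$\tau_\nu\in(0,1)$, the proof of that lemma gives the identity
\begin{align}\label{eq:hinge}
 I(\Phi)-Q_m(\Phi)=\frac{4^{-m}}2\sum_\nu\Delta_\nu\langle2^m\tau_\nu\rangle^2 .
\end{align}
Finally, \cite[Theorem~2.2]{FGZ} constructs a $3$-CNF formula $\alpha_m$ and
recovers $Q_m(\Phi)$ from $\SAT(\alpha_m)$, both in $\poly(\Bin,m)$ bit
operations. The variables of $\alpha_m$ are the bits of $\bj$, the $B$ bits of a
threshold $t\geq0$, and auxiliary variables. A pair $(\bj,t)$ extends to a
satisfying assignment if and only if
\begin{align}\label{eq:accept}
 t<D\,\real_\Phi(x_{\bj})+2^{B-1},
\end{align}
where $D>0$ is a common denominator of the midpoint values.

By a \emph{spline} we mean a compactly supported, possibly discontinuous,
piecewise polynomial function on $\R$. It is stored as a sorted list of rational
knots together with the rational coefficients of its pieces. The following lemma
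is standard.

\begin{lemma}\label{lem:slices}
Fix $r\in\N$. Let $P\subset\R^r$ be a full-dimensional polytope given by rational
inequalities, $p$ a rational polynomial of degree at most $d$, and
$\lambda:\R^r\to\R$ a nonconstant rational affine function. The image of the
measure $p\,1_P\,du$ under $\lambda$ has a spline density of degree less than
$d+r$. This spline and $\int_Pp\,du$ are computable in time polynomial in $d$ and
the encoding length of $P,p,\lambda$.
\end{lemma}
\begin{proof}
In fixed dimension, the vertices and the barycentric subdivision of a polytope
are computable in polynomial time. We integrate $p$ over a simplex by an affine
substitution and integration of monomials over the standard simplex. Hence
$\int_Pp\,du$ and $V(s):=\int_{P\cap\{\lambda\leq s\}}p\,du$, $s\in\Q$, are
computable in polynomial time. The function $V$ is continuous. Let $s$ vary
strictly between two consecutive values of $\lambda$ at vertices of $P$. Then
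$P\cap\{\lambda\leq s\}$ has a fixed face lattice and its vertices are affine in
$s$. The simplices of its barycentric subdivision do not degenerate, and their
vertices are affine in $s$ as well. Thus $V$ is a polynomial of degree at most
$d+r$ on this interval. We find it by interpolation, and $V'$ is the density.
\end{proof}

Already for $d=1$, the number of affine pieces can be as large as the product of
the hidden widths. The next theorem shows that the cost of integration is
controlled by
\[
 \omega_\Phi:=\prod_{\ell=1}^{L-1}(w_\ell-1),
\]
which equals one at width two.

\begin{theorem}\label{thm:exact}
Fix $r\in\N$. There is a deterministic algorithm which, given a ReLU network
$\Phi$ with rational parameters such that $\bW_1$ has at most $r$ distinct
columns, computes the rational number $I(\Phi)$ exactly in
$\poly(\Bin,\omega_\Phi)$ bit operations. The polynomial depends only on $r$.

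In particular, networks of width two and arbitrary depth are integrated exactly in
polynomial time if $d$ is fixed, and also if $d$ is arbitrary and the parameters
lie in a fixed finite set $\theta\subset\Q$.
\end{theorem}
\begin{proof}
The last assertion follows from the first with $r=d$ and $r=(\#\theta)^2$,
respectively. For the first, we reduce to $r$ variables, transport the measure
through the layers, and then bound the size of its description.

\emph{Reduction to $r$ variables.}
We may assume that there are exactly $r$ distinct columns, with multiplicities
$d_1,\ldots,d_r$. Let $u_i$ be the sum of the coordinates of $x$ that belong to
the $i$-th of them. Then $\real_\Phi(x)=F_0(u)$, where $F_0$ is the realization of
the network with repeated columns deleted. For uniformly distributed $x$, the
$u_i$ are independent with the B-spline densities
\[
 \frac1{(d_i-1)!}\sum_{0\leq j\leq u_i}(-1)^j\binom{d_i}{j}(u_i-j)^{d_i-1},
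 \qquad 0<u_i<d_i .
\]
Hence the density of $u$ is an explicit polynomial of degree at most $d$ on each
of at most $d^r$ unit cubes.

\emph{The invariant.}
For $1\leq\ell\leq L-1$, let $F_\ell$ map the output of layer $\ell$ to the output
of the network. After layer $\ell$, the algorithm stores a number $c\in\Q$, a list
of \emph{cells} $(P,p,\Gamma)$, and a list of \emph{lines} $(\rho,\gamma)$. Here
$P\subset\R^r$ is a polytope, $p$ is a polynomial, $\rho$ is a spline, and
$\Gamma$ and $\gamma$ are affine maps from $\R^r$ and $\R$, respectively, to the
domain of $F_\ell$. We maintain
\begin{align}\label{eq:invariant}
 I(\Phi)=c+\sum_{\text{cells}}\int_PF_\ell(\Gamma(u))\,p(u)\,du
 +\sum_{\text{lines}}\int_\R F_\ell(\gamma(t))\,\rho(t)\,dt .
\end{align}
For $\ell=0$, the cells are the unit cubes with $\Gamma={\rm id}$, there are no
lines, and $c=0$. Since $F_{L-1}$ is affine, all integrands
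in~\eqref{eq:invariant} are polynomials or splines for $\ell=L-1$, and we can then
evaluate the right-hand side directly.

\emph{Splitting.}
To pass from $\ell-1$ to $\ell$, compose each $\Gamma$ and $\gamma$ with the affine
map of layer $\ell$. Cut its domain along the zero sets of the nonconstant
components, and discard parts of measure zero. A cell has at most $(w_\ell+1)^r$
parts. A line has at most $w_\ell+1$ parts, with splines $\rho1_J$ for
nonoverlapping intervals $J$. Together, these splines have at most $2w_\ell$ more
knots than $\rho$. On each part, replace the components that are nonpositive there
by zero. This is the action of $\sigma$, so~\eqref{eq:invariant} holds for $\ell$.
If $w_\ell\geq3$, the step is complete.

\emph{Merging at width two.}
Let $w_\ell=2$. Different parts of the same cell or line have different sign
patterns. Hence at most one of them has no component replaced by zero, and we keep
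that part. There are at most three other parts. On each of them the map has the
form $\lambda(\cdot)e_i$, with a scalar affine function $\lambda$ and a coordinate
vector $e_i\in\R^2$. We remove these parts from the lists as follows.

If $\lambda$ is constant, we add $F_\ell(\lambda e_i)$ times the mass of the part
to $c$. Otherwise, the part contributes
$\int_\R F_\ell(te_i)\widetilde\rho(t)\,dt$, where $\widetilde\rho$ is the density
of its image under $\lambda$. For a cell, $\widetilde\rho$ is supplied by
Lemma~\ref{lem:slices}. For a line with spline $\rho$ and $\lambda(t)=at+b$, it is
\begin{align}\label{eq:substitution}
 \widetilde\rho(t)=|a|^{-1}\rho\bigl((t-b)/a\bigr).
\end{align}
For $i=1,2$, let $\rho_i$ be the sum of all densities $\widetilde\rho$ that belong
to $e_i$, taken over all cells and lines. We append the two lines
$(\rho_i,t\mapsto te_i)$. This preserves~\eqref{eq:invariant}.

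\emph{Number of cells, lines, and knots.}
A layer of width two increases the total number of cells and lines by at most two.
A wider layer multiplies it by at most $(w_\ell+1)^r\leq(w_\ell-1)^{2r}$. After
every layer, this number is therefore at most
\[
 n:=(d^r+2L)\,\omega_\Phi^{2r}.
\]
Every map $\Gamma$ or $\gamma$ arises from the identity or from $t\mapsto te_i$ by
applying consecutive affine layers and replacing components by zero. Its
coefficients thus have $\poly(\Bin)$ bits. The same holds for the cut points on
lines and for the at most $2r+\sum_\ell w_\ell$ inequalities that define a cell.
The polynomials $p$ never change. Consequently, each density supplied by
Lemma~\ref{lem:slices} has encoding length $\poly(\Bin)$.

The substitution~\eqref{eq:substitution} preserves the degree and the number of
knots, and the knots of a sum are among the knots of its terms. Hence the total
number of knots of all lines increases by at most $2w_\ell n+3n\poly(\Bin)$ in
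layer $\ell$. The growth is additive, so this number stays polynomial in $\Bin$
and $n$.

\emph{Bit lengths.}
A knot is created with $\poly(\Bin)$ bits. It is then mapped at most $L$ times by
some $t\mapsto at+b$, and each such map adds $\poly(\Bin)$ bits. Next, let $M$ be a
common denominator of the coefficients of all stored splines, and let $H\geq1$
bound their absolute values. The substitution~\eqref{eq:substitution} acts on
coefficient vectors by a rational matrix of encoding length $\poly(\Bin)$. One
layer involves at most $3n$ such matrices and new densities. Multiplying $M$ by
all their denominators gives a common denominator after the layer. Thus $\log M$
increases by at most $n\poly(\Bin)$ per layer, and by the triangle inequality so
does $\log H$. Finally, $c$ is a sum of at most $3nL$ fractions of polynomial
length. All stored objects therefore have length $\poly(\Bin,n)$, and each step
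takes time polynomial in this length.
\end{proof}

\begin{remark}[The first layer]
Some restriction on $\bW_1$ is needed. For $a\in\N^d$ and $b\in\N$ given in binary,
the volume of $\{x\in[0,1]^d:a\cdot x\leq b\}$ is $\#\mathrm P$-hard to
compute~\cite{DyerFrieze}. It is the right derivative at $s=b$ of
$\int_{[0,1]^d}\sigma(s-a\cdot x)\,dx$, which is a polynomial of degree at most
$d+1$ for $s\in[b,b+1]$. Hence it is determined by $d+2$ exact integrals of single
neurons.
\end{remark}

\section{Model counting via quadrature}\label{sec:reductions}

We now reverse the reduction of~\cite{FGZ}, first for midpoint sums at width two
and then for integrals at width three. All networks constructed from here on have
$d=1$ and parameters in
\[
 \theta_0:=\{0,\tfrac12,\pm1,\pm2\}.
\]
A \emph{program} acts on two real registers, which start as $(y,z)=(x,0)$ with
$x\in[0,1]$. An instruction either exchanges the registers or replaces $z$ by one
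of
\[
 0,\quad -z,\quad 2z,\quad z/2,\quad z+y,\quad z+1,\quad \sigma(z),\quad |z| .
\]
The last instruction is called \emph{wide}. The result of the program is the final
value of $\sigma(y)$.

\begin{lemma}\label{lem:program}
A program with $s\geq1$ instructions, $k$ of which are wide, can be converted in
polynomial time into a network with parameters in $\theta_0$ and depth $\cO(s^2)$
that computes its result on $[0,1]$. Exactly $k$ hidden layers have width three
and all others have width two.
\end{lemma}
\begin{proof}
Each instruction at most doubles $\max\{1,|y|,|z|\}$. Therefore $Y:=1+2^{-s}y$ and
$Z:=1+2^{-s}z$ are always nonnegative and pass through $\sigma$ unchanged. We store
them in two neurons. Their initial values arise from $(x,0)$ by $s$ halvings and
the addition of one. The exchange takes one layer. So does each of the first five
replacements, which turn $Z$ into
\[
 1,\quad 2-Z,\quad 2Z-1,\quad Z/2+1/2,\quad Z+Y-1 .
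\]
For $z+1$, double $Z$ in $s$ layers, add one, and halve $s$ times. For $\sigma(z)$,
compute $\sigma(Z-1)$ and add one in the next layer. For $|z|$, use the three
neurons $Y$, $\sigma(Z-1)$, $\sigma(1-Z)$, and add one to the sum of the last two
in the next layer. At the end, double $\sigma(Y-1)$ in $s$ layers.
\end{proof}

For dyadic rationals $a,b$, the assignment $z\gets z+ay+b$ takes a number of
instructions linear in their binary lengths. Indeed, for an integer $a\geq0$ with
$n$ bits, halve $z$ in $n$ steps and apply Horner's scheme. Negative and dyadic $a$
follow by negating and scaling $z$ before and after, and $b$ is treated in the same
way. By exchanging the registers, we also obtain $y\gets y+az+b$. If $z$ may be
overwritten, we further obtain $y\gets ay+b$ and $y\gets|y|$, the latter from
$z\gets\sigma(-y)$ and $y\gets y+2z$. None of these assignments uses a wide
instruction.

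It is easy to hide information between the points of a coarse grid. In the next
theorem, one network keeps the model count in its midpoint sums no matter how far
the grid is refined.

\begin{theorem}\label{thm:sums}
Given a $3$-CNF formula $\varphi$, one can construct in polynomial time a network
$\Phi$ of width two, with $d=1$ and parameters in $\theta_0$, and an integer $m_0$
with the following property. For every $m\geq m_0$, the number $\SAT(\varphi)$ is
computable from $\varphi$, $m$, and the exact value of $Q_m(\Phi)$ in time
polynomial in $m$ and the length of $\varphi$. Moreover, $K_\Phi\geq4^{m_0+1}$, so
the error bound~\eqref{eq:error} exceeds one for all $m<m_0$.
\end{theorem}
\begin{proof}
We place a bump at every signed sum of a partition instance. The positions have an
odd denominator $q$, so that refining the grid only multiplies them by a unit
modulo $q$ in~\eqref{eq:hinge}. The shape of the bump provides a second difference
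for each unit that can occur.

\emph{A partition instance.}
We use the textbook reduction to subset sum~\cite[Section~34.5.5]{CLRS}. Reserve one
decimal digit for each variable and each clause. For each literal, take the number
with digit $1$ at its variable and at all clauses containing it. For each clause,
take two numbers with digit $1$ and $2$, respectively, at that clause. Let $\Sigma$
be the sum of all these numbers, and let $t$ have digit $1$ at all variables and
$4$ at all clauses. No carries occur, and the subsets with sum $t$ correspond
bijectively to the satisfying assignments. Append $2\Sigma-t$ and $\Sigma+t$, which
lie on different sides of every partition into equal sums. This gives positive
integers $v_1,\ldots,v_n$ with
\begin{align}\label{eq:partition}
 \#\Bigl\{\eps\in\{\pm1\}^n:\sum_{i=1}^n\eps_iv_i=0\Bigr\}=2\,\SAT(\varphi).
\end{align}

\emph{The network.}
Let $e\geq4$ be the smallest even integer with $q:=2^e-1>3\sum_iv_i$. Then $3$
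divides $q$. Let $r_0,\ldots,r_{2e-1}$ be the numbers $2^s$ and $3\cdot2^s$ for
$0\leq s<e$, all of which are less than $2q$. Put
\[
 R:=2^nq^2,\qquad c_i:=2^{i+2}q+3v_i,\qquad m_0:=n+4,
\]
and define
\[
 H_0(y):=\sum_{\nu=0}^{2e-1}R^\nu\sigma(r_\nu-|y|),\qquad
 H_i(y):=H_{i-1}(|y|-c_i),\qquad f(x):=H_n\bigl(2^{m_0}q(x-\tfrac12)\bigr).
\]
On $[0,\infty)$, the function $H_0$ is convex and is the maximum of zero and $2e$
affine functions with integer coefficients. To compute $f$, set
$y\gets2^{m_0}q(y-\frac12)$, then $y\gets|y|-c_i$ for $i=n,\ldots,1$, and then
$y\gets|y|$ and $z\gets0$. For each of the affine functions $g$, set
$z\gets g(y)+\sigma(z-g(y))$, as in~\cite{HaninSellke}. Finally, exchange the
registers. No instruction is wide, so Lemma~\ref{lem:program} gives a network
$\Phi$ of width two with $\real_\Phi=f$ on $[0,1]$.

Each $H_i$ is even and vanishes for $|y|\geq2q+c_1+\cdots+c_i$. This bound is less
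than $2^{i+3}q$, and hence less than $c_{i+1}$ if $i<n$. It follows that
$H_i(y)=H_{i-1}(y-c_i)+H_{i-1}(y+c_i)$ and
\begin{align}\label{eq:bumps}
 f(x)=\sum_{\eps\in\{\pm1\}^n}H_0\bigl(2^{m_0}q(x-\tfrac12)-t_\eps\bigr),
 \qquad t_\eps:=\sum_{i=1}^n\eps_ic_i,
\end{align}
where the terms have disjoint supports inside $(0,1)$. In particular,
$I(\Phi)=(16q)^{-1}\sum_\nu R^\nu r_\nu^2$. Since $K_\Phi$ bounds the Lipschitz
constant of $f$ and $q\geq15$, we have $K_\Phi\geq2^{m_0}qR\geq4^{m_0+1}$.

\emph{The quadrature error.}
Let $m\geq m_0$ and $\lambda:=2^{m-m_0}$. For integers $j$ and $r$, put
\[
 \psi(j):=\dist(j,q\Z)^2,\qquad
 T(r):=\sum_{\eps\in\{\pm1\}^n}\psi\bigl(\lambda(t_\eps+r)\bigr).
\]
Then $T(r)$ is an integer in $[0,R/4)$, and $T(-r)=T(r)$ because
$t_{-\eps}=-t_\eps$. The slope of $\sigma(r-|y|)$ jumps by $1,-2,1$ at $y=-r,0,r$.
A breakpoint $y$ of $H_0$ gives the breakpoints
$\tau=\frac12+(t_\eps+y)/(2^{m_0}q)$ of $f$, and
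$\langle2^m\tau\rangle^2=q^{-2}\psi(\lambda(t_\eps+y))$. Thus~\eqref{eq:hinge}
and~\eqref{eq:bumps} yield
\[
 2^{2m-m_0}q\,\bigl(I(\Phi)-Q_m(\Phi)\bigr)
 =\sum_{\nu=0}^{2e-1}R^\nu\bigl(T(r_\nu)-T(0)\bigr).
\]
The coefficients on the right have absolute value less than $R/2$. We can therefore
recover all of them from $Q_m(\Phi)$ by repeated division with remainder.

\emph{Recovering the count.}
Since $2^e\equiv1\pmod q$, there is $r=2^s$ with $0\leq s<e$ and
$2\lambda r\equiv1\pmod q$. With $j_0:=(q+1)/2$, the numbers $-\lambda r$,
$\lambda r$, $3\lambda r$ are congruent to $j_0-1$, $j_0$, $j_0+1$. A direct
computation gives
\[
 \psi(j+1)-2\psi(j)+\psi(j-1)=
 \begin{cases}
  2-q,&j\equiv j_0\text{ or }j\equiv j_0-1\pmod q,\\
  2,&\text{otherwise.}
 \end{cases}
\]
We apply this with $j=\lambda t_\eps+j_0$. The congruence $\lambda t_\eps\equiv-1$
is impossible, since $3$ divides both $q$ and $t_\eps$. The congruence
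$\lambda t_\eps\equiv0$ means that $q$ divides $3\sum_i\eps_iv_i$, which by the
choice of $q$ is equivalent to $\sum_i\eps_iv_i=0$. Summing over $\eps$ and
using~\eqref{eq:partition}, we obtain
\[
 T(3r)-T(r)=T(3r)-2T(r)+T(-r)=2^{n+1}-2q\,\SAT(\varphi).
\]
Both $r$ and $3r$ occur among the $r_\nu$, so the left-hand side is the difference
of two recovered coefficients.
\end{proof}

Exactness is essential in Theorem~\ref{thm:sums}, since Theorem~\ref{thm:exact}
approximates $Q_m(\Phi)$ up to the bound~\eqref{eq:error} in polynomial time. On a
coarse grid, however, the model count can be moved to the leading digits. A few
layers of width three then transfer it to an integral.

\begin{theorem}\label{thm:circuits}
Let $C$ be a Boolean circuit with $k$ inputs and gates of fan-in at most two, and
let $\#C$ be the number of inputs it accepts. One can construct in polynomial time
networks $\Phi$ and $\Psi$ with $d=1$ and parameters in $\theta_0$, whose
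realizations map $[0,1]$ to $[0,1]$, such that
\[
 Q_k(\Phi)=2^{-k}\#C=2I(\Psi)-I(\Phi).
\]
The network $\Phi$ has width two. In $\Psi$, exactly $k+2$ hidden layers have width
three and all others have width two, so that $\omega_\Psi=2^{k+2}$.
\end{theorem}
\begin{proof}
We store all wires of $C$ in the binary digits of one register. The simulation of
circuits by piecewise linear maps of integers follows an idea of
Eppstein~\cite{Eppstein}.

\emph{Operations on bit strings.}
For integers $y$ and $t$, the assignment
\begin{align}\label{eq:test}
 z\gets\sigma\bigl(1-\sigma(t-y)\bigr)
\end{align}
gives $z=1$ if $y\geq t$ and $z=0$ otherwise. Following it by $y\gets y+cz$, we can
add any fixed integer $c$ to $y$ under the condition $y\geq t$.

Let $n\geq3$ and regard $y\in\{0,\ldots,2^n-1\}$ as a string of $n$ bits. To rotate
the string, double $y$ and add $1-2^n$ if $y\geq2^n$. Next, let $g$ be any map of
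$\{0,\ldots,7\}$ to itself. To replace the three leading bits $b$ by $g(b)$, first
add $2^n$. Then, for $b=7,\ldots,0$ in this order, add $(g(b)-b)2^{n-3}-2^n$ if
$y\geq2^n+b2^{n-3}$. The first condition that holds is the one for the correct $b$.
Afterwards $y<2^n$, so no further condition holds. Rotations and exchanges of the
two leading bits realize any fixed permutation of the bits in $\cO(n^3)$ steps.

\emph{The midpoint sum.}
Choose $n$ such that every input and every gate of $C$ has its own bit. Start with
$y\gets2^ky-\frac12$, which maps the midpoint $x_j$ to the integer $j$. For each
gate in topological order, permute its input bits and its own bit to the front and
write the value of the gate by a suitable map $g$. Finally, permute the output bit
to the front, apply~\eqref{eq:test} with $t=2^{n-1}$, and exchange the registers.
The result is $C(j)$ at $x_j$ and lies in $[0,1]$ for every $x$.
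Lemma~\ref{lem:program} gives a network $\Phi$ of width two with
$Q_k(\Phi)=2^{-k}\#C$.

\emph{The integral.}
With $h:=2^{-k}$, consider the staircase
\[
 S(x):=x+\dist(x+h/4,h\Z)-h/4 .
\]
On each interval $[jh,(j+1)h]$, it maps the first and the last quarter with slope
two onto the two halves of the interval, and it maps the remaining part to $x_j$.
Hence
\[
 \int_0^1\real_\Phi(S(x))\,dx=\tfrac12I(\Phi)+\tfrac12Q_k(\Phi).
\]
The $i$-fold iterate of $z\mapsto1-|2z-1|$ equals $2^i\dist(z,2^{1-i}\Z)$ on $[0,1]$.
Set $z\gets(y+h/4)/2$ and apply this map $k+2$ times, using one wide instruction
each time. Then $z=2^{k+1}\dist(x+h/4,h\Z)$ and still $y=x$. The assignments
$y\gets y+2^{-k-1}z-h/4$ and $z\gets0$ produce the state $(S(x),0)$. Appending the
program of $\Phi$ and applying Lemma~\ref{lem:program} gives $\Psi$.
\end{proof}

\begin{remark}[Other quadrature rules]
The hardness at width two is not specific to midpoints. Consider any rule with nodes
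in $2^{-M}\Z\cap[0,1)$, $M\geq k$, whose total weight in each interval
$[j2^{-k},(j+1)2^{-k})$ differs from $2^{-k}$ by less than $2^{-2k-1}$. Start the
program above with $y\gets2^My$ and apply $C$ to the leading $k$ of these $M$ bits.
The network has width two and size polynomial in $M$ and the size of $C$. The rule
returns $2^{-k}\#C$ up to an error less than $2^{-k-1}$, which determines $\#C$.
\end{remark}

\begin{corollary}\label{cor:threshold}
Fix a finite set $\theta$ with $\theta_0\subseteq\theta\subset\Q$ and $w\geq2$.
Consider deterministic algorithms for networks with parameters in $\theta$, width at
most $w$, and arbitrary depth and input dimension.
\begin{enumerate}
\item[(i)] For $w=2$, the exact value of $I(\Phi)$ is computable in time
$\poly(\Bin)$. The exact value of $Q_m(\Phi)$ is computable in time $\poly(\Bin,m)$
if and only if $\SAT$ is solvable in polynomial time.
\item[(ii)] For $w\geq3$, the integral $I(\Phi)$ is computable up to an error $\eps$
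in time $\poly(\Bin,\log(1/\eps))$ if and only if $\SAT$ is solvable in polynomial
time.
\item[(iii)] Let $w\geq3$ and $\eta>0$. Suppose that, for $d=1$ and
$0\leq\real_\Phi\leq1$, the error $\eps$ is reached in time
$\eps^{-\eta}\poly(\Bin)$ or in time $\omega_\Phi^\eta\poly(\Bin,\log(1/\eps))$. Then
$\#C$ is computable in time $2^{\eta k}\poly(s)$ for all circuits $C$ of size $s$
with $k$ inputs.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:exact}. If $\SAT$ is solvable in polynomial
time, then $\alpha_m$ gives $Q_m(\Phi)$ in polynomial time. By~\eqref{eq:error},
some $m\leq\poly(\Bin)+\log_2(1/\eps)$ reaches the error $\eps$. The converse in~(i)
is Theorem~\ref{thm:sums}. For the converse in~(ii) and for~(iii), take $\Phi$ and
$\Psi$ from Theorem~\ref{thm:circuits}. Compute $I(\Phi)$ exactly by
Theorem~\ref{thm:exact} and $I(\Psi)$ up to $\eps=2^{-k-3}$. This gives the integer
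$\#C=2^k(2I(\Psi)-I(\Phi))$ up to an error of $1/4$.
\end{proof}

By~(iii), convergence of every algebraic order with constants polynomial in the
network size would count the accepted inputs of arbitrary circuits in time
subexponential in the number of \emph{inputs}. The counting bound assumed
in~\cite{FGZ} is subexponential in the number of all variables of the formula, which
includes one variable per gate.

\section{An unconditional lower bound for model counters}\label{sec:counters}

For the usual search-based counters, the loss at width two can be proved without
complexity assumptions. The integrand is a periodic row of hat functions.

A \emph{DNNF} is a circuit with binary AND and OR gates whose leaves are literals or
constants, such that the two inputs of each AND gate mention disjoint sets of
variables. Its size is the number of nodes, and $\var(g)$ is the set of variables
below a node $g$. The run of a counter based on exhaustive search with component
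decomposition and caching gives a DNNF that is equivalent to the input formula and
has size at most proportional to the runtime~\cite{HuangDarwiche,BLRS}. This scheme
underlies the counter GANAK used in the experiments of~\cite{FGZ}. Our bound does
not cover counters of other types, or preprocessing that changes the
relation~\eqref{eq:accept}.

We use two standard facts~\cite{Darwiche,DarwicheMarquis}. Fixing variables and
quantifying variables existentially do not increase the size of a DNNF. Moreover, at
the cost of a factor $\cO(n)$ in size, a satisfiable DNNF on $n$ variables can be made
\emph{smooth}. By this we mean that there are no constants, the root mentions all
variables, and both inputs of each OR gate mention the same variables. The next lemma
is a version with more factors of the rectangle cover of Bova et al.~\cite{BCMS}.

\begin{lemma}\label{lem:products}
Let $n=16b$ with $b\in\N$, and let $S\subseteq\{0,1\}^n$ be the set of models of a
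smooth DNNF of size $s$. Then $S$ is a union of at most $s^8$ sets of the form
$A_0\times\cdots\times A_8$ with $A_i\subseteq\{0,1\}^{I_i}$. Here $I_0,\ldots,I_8$ is
a partition of the variables, which may depend on the set, and $\#I_i\geq b$ for
$i=1,\ldots,8$.
\end{lemma}
\begin{proof}
A \emph{certificate} arises by starting at the root and following both inputs of each
AND gate and one input of each OR gate. It is a tree, and its leaves below a node $g$
contain each variable of $\var(g)$ exactly once. The models are exactly the
assignments given by the leaves of certificates.

In a given certificate, choose $g_1,\ldots,g_8$ successively. Let $g_i$ be a lowest
node for which
\[
 I_i:=\var(g_i)\setminus\bigl(\var(g_1)\cup\cdots\cup\var(g_{i-1})\bigr)
\]
has at least $b$ elements. Since the gates are binary, $\#I_i\leq2b$. Thus at most
$14b$ variables are excluded in any step, and a suitable node exists. Let $I_0$
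contain the remaining variables. At most $s^8$ tuples $(g_1,\ldots,g_8)$ occur. Fix
one of them, and let $A\subseteq S$ consist of the assignments of all certificates
that contain these eight nodes. It remains to show that $A$ is a product.

The sets $\var(g_i)$ are distinct. In any certificate containing $g_i$ and $g_j$, the
node $g_j$ therefore lies strictly below $g_i$ if and only if
$\var(g_j)\subsetneq\var(g_i)$. Take two certificates that contain all eight nodes,
and replace the subtree at $g_i$ in the first by that in the second. The result is a
certificate that again contains all eight nodes. Hence $A$ is closed under copying
the coordinates in $\var(g_i)$ from one element to another. The sets of coordinates
with this property are closed under complements and intersections. They thus include
$I_0,\ldots,I_8$, and $A$ is the product of its projections onto these sets.
\end{proof}

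\begin{theorem}\label{thm:dnnf}
There is $c>0$ such that, for every $k\in\N$, there is an odd integer $q$ with
$0<q<2^{32k}$ and the following properties. The function
\[
 x\mapsto\sigma\bigl(1-2^{7k+2}\langle qx\rangle\bigr),\qquad x\in[0,1],
\]
is realized by a network $\Phi$ of width two and depth $71k+3$ with parameters in
$\theta_0$. For every $m\geq32k$, each DNNF equivalent to the formula $\alpha_m$ of
this network has size at least $c\,2^{k/8}/k$. For $m<32k$, the error
bound~\eqref{eq:error} exceeds one.
\end{theorem}
\begin{proof}
Put $n:=32k$ and $\delta:=2^{-7k-2}$. We choose $q$ such that the grid points in the
support of the function contain no large product set. The choice uses multiplicative
hashing~\cite{DHKP}, which Bollig and Woelfel~\cite{BolligWoelfel} applied to lower
bounds for read-once branching programs.

\emph{The network.}
Let $q=\sum_{i<n}q_i2^i$ with $q_i\in\{0,1\}$. Keep $x$ in one neuron and update the
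other, starting from zero, by $v\gets(v+q_ix)/2$ for $i=0,\ldots,n-1$. This gives
$v=2^{-n}qx\in[0,1]$. Next, apply $v\gets\sigma(2v-1)+\sigma(1-2v)$ in $n+1$ layers,
which gives $v=1-2\langle qx\rangle$. Finally, apply $v\gets\sigma(2v-1)$ in $7k+1$
layers and add the output layer. All weight matrices have norm at least one, and
$n+1$ of them have norm four. Thus $K_\Phi\geq4^{n+1}$, which proves the last
assertion.

\emph{Choice of $q$.}
Call a set $J\subset\{0,\ldots,n-1\}$ with $k$ elements \emph{separating} if
\[
 \langle2^{-n}qe\rangle\geq2\delta\qquad\text{for all }e=\sum_{i\in J}e_i2^i
 \text{ with }e_i\in\{0,\pm1\}\text{ not all zero.}
\]
Each such $e$ satisfies $0<|e|<2^n$. If $q$ is uniformly distributed on the odd
numbers between $0$ and $2^n$, then $2^{-n}qe$ is, modulo one, uniformly distributed
on the odd multiples of $2^{-u}$ for some $u\geq1$. Since $\delta$ is a power of two,
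the probability of $\langle2^{-n}qe\rangle<2\delta$ is either zero or $4\delta$. A
fixed $J$ therefore fails to be separating with probability at most
$4\delta\,3^k=(3/128)^k<32^{-k}$. Choose $q$ such that the fraction of nonseparating
sets is less than $32^{-k}$. A set of at least $2k$ positions contains a fraction of
at least
\[
 \binom{2k}{k}\Big/\binom{32k}{k}=\prod_{i=0}^{k-1}\frac{2k-i}{32k-i}\geq32^{-k}
\]
of all sets with $k$ elements. Hence every such set contains a separating set.

\emph{Restriction of the formula.}
Let $m\geq n$ and take a DNNF of size $s_0$ for $\alpha_m$. Fix the threshold
$t=2^{B-1}$, fix the $m-n$ trailing bits of the grid index to zero, and quantify the
auxiliary variables existentially. By~\eqref{eq:accept}, the models of the resulting
DNNF are the binary expansions of the elements of
\[
 S:=\bigl\{j\in\{0,\ldots,2^n-1\}:\langle2^{-n}qj+2^{-m-1}q\rangle<\delta\bigr\}.
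\]
Multiplication by $q$ permutes the residues modulo $2^n$, so
$\#S\geq2\delta2^n-1\geq\delta2^n$. Thus $S$ is the set of models of a smooth DNNF of
size $s=\cO(ns_0)$.

\emph{Size of the product sets.}
Apply Lemma~\ref{lem:products} with $b=2k$, and let $A_0\times\cdots\times A_8$ be a
nonempty set of the cover. For $i\geq1$, choose a separating set $J_i\subseteq I_i$.
Any $j,j'\in S$ satisfy $\langle2^{-n}q(j-j')\rangle<2\delta$, so two distinct
elements of $S$ cannot agree outside $J_i$. By the product structure, the same holds
for two distinct elements of $A_i$. Therefore $\#A_i\leq2^{\#I_i-k}$, and the product
has at most $2^{n-8k}$ elements. It follows that
\[
 s^8\geq\frac{\delta2^n}{2^{n-8k}}=2^{k-2},
\]
which gives the asserted bound for $s_0$.
\end{proof}

The proof uses only~\eqref{eq:accept}. It therefore applies to every encoding of this
relation by a formula, whatever auxiliary variables are introduced. The same networks
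are integrated exactly in time $\poly(k)$ by Theorem~\ref{thm:exact}.

\begin{remark}[Sharpness of the exponent]
Theorem~\ref{thm:dnnf} is sharp in $k$ up to the constant in the exponent. Fix a finite
parameter set, and let $P_\Phi$ be the number of nonzero weights and neurons. The
circuit in the proof of~\cite[Theorem~2.2]{FGZ} consists of $\cO(P_\Phi)$ additions,
conditional negations, maskings by a sign bit, shifts by at most $p=\cO(1)$ positions,
and one comparison. Each has $\cO(1)$ gates per bit position. A gate at position $i$
reads only constants, sign bits, and wires at positions $i-p,\ldots,i+1$. The sign bits
together with the variables at these positions form the $i$-th bag of a path
decomposition of $\alpha_m$. Its width is $\cO(d+P_\Phi)$, independently of $m$.

Now branch on the variables in the order of their first bag. Unless a clause is already
violated, the remaining formula depends only on the assigned variables in the current
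bag. Caching therefore gives an ordered decision diagram, and hence a DNNF, of size
$2^{\cO(d+P_\Phi)}m$; compare~\cite{FPV}. For the networks of Theorem~\ref{thm:dnnf},
this is $2^{\cO(k)}m$. Thus search with caching can reach a cost that is polynomial in
the number of correct digits, but it cannot avoid the exponential dependence on the
size of the network, not even at width two.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BLRS}
P.~Beame, J.~Li, S.~Roy, and D.~Suciu.
Exact model counting of query expressions: limitations of propositional methods.
\emph{ACM Trans. Database Syst.} 42 (2017).

\bibitem{BolligWoelfel}
B.~Bollig and P.~Woelfel.
A read-once branching program lower bound of $\Omega(2^{n/4})$ for integer
multiplication using universal hashing.
In \emph{Proc. STOC}, 2001.

\bibitem{BCCW}
O.~Bournez, J.~Cohen, L.~Cohen, and A.~Wurm.
Fractal gadgets for neural networks: the complexity of the narrow regime.
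arXiv:2610.06092, 2026.

\bibitem{BCMS}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity.
In \emph{Proc. IJCAI}, 2016.

\bibitem{CLRS}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein.
\emph{Introduction to Algorithms}. 3rd ed., MIT Press, 2009.

\bibitem{Darwiche}
A.~Darwiche.
Decomposable negation normal form.
\emph{J. ACM} 48 (2001), 608--647.

\bibitem{DarwicheMarquis}
A.~Darwiche and P.~Marquis.
A knowledge compilation map.
\emph{J. Artificial Intelligence Res.} 17 (2002), 229--264.

\bibitem{DHKP}
M.~Dietzfelbinger, T.~Hagerup, J.~Katajainen, and M.~Penttonen.
A reliable randomized algorithm for the closest-pair problem.
\emph{J. Algorithms} 25 (1997), 19--51.

\bibitem{DyerFrieze}
M.~E. Dyer and A.~M. Frieze.
On the complexity of computing the volume of a polyhedron.
\emph{SIAM J. Comput.} 17 (1988), 967--974.

\bibitem{Eppstein}
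D.~Eppstein.
The complexity of iterated reversible computation.
\emph{TheoretiCS} 2 (2023).

\bibitem{FGZhard}
M.~Feischl, B.~Gr\"a\ss le, and F.~Zehetgruber.
Computational math with neural networks is hard.
arXiv:2505.17751.

\bibitem{FGZ}
M.~Feischl, B.~Gr\"a\ss le, and F.~Zehetgruber.
Fast quadrature of neural networks via $\SAT$.
arXiv:2611.40815, 2026.

\bibitem{FPV}
A.~Ferrara, G.~Pan, and M.~Y. Vardi.
Treewidth in verification: local vs.\ global.
In \emph{Proc. LPAR}, 2005.

\bibitem{Gora}
P.~G\'ora.
Invariant densities for piecewise linear maps of the unit interval.
\emph{Ergodic Theory Dynam. Systems} 29 (2009), 1549--1583.

\bibitem{HaninSellke}
B.~Hanin and M.~Sellke.
Approximating continuous functions by ReLU nets of minimal width.
arXiv:1710.11278, 2017.

\bibitem{HuangDarwiche}
J.~Huang and A.~Darwiche.
The language of search.
\emph{J. Artificial Intelligence Res.} 29 (2007), 191--219.

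\bibitem{Myrisiotis}
D.~Myrisiotis.
The complexity of ReLU network synthesis from a parameter multiset.
arXiv:2611.04074, 2026.

\bibitem{Parry}
W.~Parry.
On the $\beta$-expansions of real numbers.
\emph{Acta Math. Acad. Sci. Hungar.} 11 (1960), 401--416.

\bibitem{Telgarsky}
M.~Telgarsky.
Representation benefits of deep feedforward networks.
arXiv:1509.08101, 2015.

\end{thebibliography}
\end{document}
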